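# A Simple Deterministic Approximation Algorithm for the Semidefinite Programs of MAX CUT and $k$-COLORING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Klein and Lu showed that, for fixed $\epsilon$, two semidefinite programs can be solved to relative error $\epsilon$ in $\tilde O(nm)$ arithmetic operations on a graph with $n$ nodes and $m$ edges. One is the MAX CUT relaxation with nonnegative costs. The other is the coloring relaxation of a $k$-colorable graph, for fixed $k$. We give a short, self-contained proof of both results, with deterministic algorithms and one factor of $1/\epsilon$ fewer in each bound. The MAX CUT algorithm is a restarted power iteration that divides each row by a running norm. It needs no eigenvector subroutine, penalty weights or step length. Its analysis rests on the Cauchy–Schwarz and arithmetic–geometric mean inequalities.

## 1 Introduction

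The MAX CUT algorithm of Goemans and Williamson [6] and the coloring algorithm of Karger, Motwani, and Sudan [9] both begin by assigning unit vectors to the nodes of a graph. The vectors come from a semidefinite program, and solving that program is the expensive step.

Klein and Lu [10] proved that this step can take advantage of sparsity. For $\epsilon>1/n$, their randomized algorithms find $\epsilon$-optimal solutions, in factored form, in time

- $O(\epsilon^{-3}nm\log^2 n)$ for MAX CUT with nonnegative edge costs, and
- $O(\epsilon^{-5}nm\log^3 n)$ for coloring a $k$-colorable graph, with $k$ fixed.

The second bound suppresses its dependence on $k$. A factor $k^3$ appears in their inner subroutine, and the step length of their outer loop can be proportional to $1/k$.

Under the same assumptions we obtain the deterministic bounds
$$O(\epsilon^{-2}nm\log^2 n)\qquad\text{and}\qquad O(k^4\epsilon^{-4}nm\log^3 n)$$
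(Theorems 3 and 7). Our algorithms return the unit vectors themselves, so no Cholesky factorization is needed before rounding.

The purpose of the paper is the simplicity of the proof. The argument in [10] relies on the packing framework of Plotkin, Shmoys, and Tardos [15]. It also needs a perturbation to bound the width, a greedy initial cut, successive refinement of the accuracy, and a probabilistic analysis of an eigenvector subroutine. Our MAX CUT proof uses none of these and quotes nothing beyond elementary linear algebra.

Several other methods have appeared since [10]. Arora, Hazan, and Kale [2] refined its combination of multiplicative weights and approximate eigenvectors. Iyengar, Phillips, and Stein [7] treated both programs by smoothing. For MAX CUT, Arora and Kale [4] and Lee and Padmanabhan [11] reach nearly linear time, using approximate matrix exponentials and random projections.

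The closest method to ours is that of Pham, Griggs, and Saunderson [14]. They apply the Frank–Wolfe method to a concave reformulation of the MAX CUT program, making $O(n/\epsilon)$ calls to a randomized eigenvector subroutine. We use the same reformulation, but need neither that subroutine nor a curvature bound. We claim no speed record for MAX CUT: [11] is faster in terms of $n$, and [14] in terms of $\epsilon$.

## 2 Background and overview

### 2.1 Solving the MAX CUT semidefinite program

Let $L$ be the Laplacian. Any matrix $U$ for which $LU$ has no zero row yields a feasible solution: normalize the rows of $LU$. Put the lengths of these rows in a diagonal matrix $D$. The solution is good if $\operatorname{tr}D$ is large compared with the size of $U$. This reformulation appears in Nesterov [13] and is also used in [14, 18].

We run the power method for $D^{-1}L$ on $n$ vectors at once, and append every iterate to $U$. Growth of the iterate then forces growth of $\operatorname{tr}D$. The difficulty is that $D$ changes at every step, and a product of noncommuting matrices can be small even when each factor is large.

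However, appending columns can only lengthen rows. So $D$ increases, and the matrices being multiplied, once symmetrized, decrease. The key observation, Lemma 4, is that a product of decreasing positive semidefinite matrices is at least as large as the corresponding power of its last factor. One sees this by reading the product backwards.

The ingredients have precedents. Division by the root of a running sum of squares is the scaling used in AdaGrad [5, 12]. Division by the current row length alone gives the generalized power method [8]. Ru, Li, Gao, and Jiang [16] recently proved global convergence for iterations of that kind, with an asymptotic rate for each fixed instance. The proof of Lemma 4 adapts the classical argument that $\|A^j\|=\|A\|^j$ for a hyponormal operator $A$ [1, 17]. To our knowledge, the algorithm and its analysis are new.

### 2.2 The graph coloring semidefinite program

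As in [10], we solve a sequence of MAX CUT programs, raising the cost of each edge whose endpoints are badly separated. This reduction is due to Klein and Lu. We carry it out with the standard multiplicative weights argument [3, 15], which we include in full.

## 3 Preliminaries

For matrices of the same shape, write $A\bullet B=\sum_{i,j}A_{ij}B_{ij}$. For symmetric matrices, $A\succeq B$ means that $A-B$ is positive semidefinite. In that case $A\bullet X\ge B\bullet X$ for every $X\succeq0$. The Euclidean length of a vector $x$ is $|x|$. Let
$$P=\{X\in\mathbb R^{n\times n}: X\succeq0,\ X_{ii}=1\text{ for all }i\}.$$
The members of $P$ are the matrices $HH^T$ in which $H$ has $n$ rows, all of unit length. We call $H$ a *factor*. Entries of matrices in $P$ lie in $[-1,1]$.

Let $G$ be a simple graph with $n$ nodes and edge set $E$, where $m=|E|\ge1$. Given nonnegative edge costs $C_{ij}$, the *Laplacian* is the symmetric matrix $L$ with $u^TLu=\sum_{ij\in E}C_{ij}(u_i-u_j)^2$. Thus $L\succeq0$, $L$ has $O(m)$ nonzero entries, and
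$$L\bullet X=2\sum_{ij\in E}C_{ij}(1-X_{ij})\qquad\text{for }X\in P.\tag{1}$$
The two programs are
$$\text{VECTOR MAX CUT:}\ \ \max_{X\in P}\ \tfrac14L\bullet X,\qquad\quad\text{VECTOR COLORING:}\ \ \min_{X\in P}\ \max_{ij\in E}X_{ij}.$$

Following [10], we call $X\in P$ *$\epsilon$-optimal* if the ratio of the optimum to the value of $X$ lies between $(1+\epsilon)^{-1}$ and $1+\epsilon$. We take $0<\epsilon\le1$. As in [10], time means the number of operations on real numbers, square roots included.

## 4 VECTOR MAX CUT

### 4.1 Problem reduction

Delete the edges of cost zero, and then the isolated nodes. At the end, each deleted node can be given a copy of any row of the factor. If nothing remains, every solution is optimal. So we may assume that every $L_{ii}$ is positive and that $2\le n\le2m$.

For a matrix $U$ with $n$ rows, define
$$q(U)=L\bullet UU^T=(L^{1/2}U)\bullet(L^{1/2}U).$$
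This quantity is additive over blocks of columns. Our task is to maximize $q(H)$ over matrices $H$ with unit rows. Call the maximum $\mathrm{OPT}$.

**Lemma 1** Suppose $LU$ has no zero row. Let $D$ be the diagonal matrix of its row lengths, and let $H=D^{-1}LU$. Then $H$ has unit rows and $(\operatorname{tr}D)^2\le q(H)\,q(U)$.

**Proof** The rows of $H$ are the normalized rows of $LU$. Hence $\operatorname{tr}D=H\bullet LU=(L^{1/2}H)\bullet(L^{1/2}U)$. Apply the Cauchy–Schwarz inequality. $\square$

### 4.2 Bounding the values

The same diagonal matrix bounds the optimum from above, by the usual weak duality argument.

**Lemma 2** Let $D$ be a diagonal matrix with positive diagonal, and let $\lambda$ be the largest eigenvalue of $R=L^{1/2}D^{-1}L^{1/2}$. Then $L\preceq\lambda D$ and $\operatorname{tr}L\le\mathrm{OPT}\le\lambda\operatorname{tr}D$.

**Proof** Let $Z=L^{1/2}D^{-1/2}$. Then $R=ZZ^T$ has the same eigenvalues as $Z^TZ=D^{-1/2}LD^{-1/2}$, so $L\preceq\lambda D$. Consequently $L\bullet X\le\lambda D\bullet X=\lambda\operatorname{tr}D$ for every $X\in P$. The lower bound holds because $I\in P$. $\square$

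### 4.3 The algorithm

The algorithm has one parameter, an integer $p\ge3$. At all times, $D$ denotes the diagonal matrix of row lengths of $LU$ for the current $U$. The algorithm RUNNINGPOWER$(L,p)$ is the following.

1. Set $U=I/\sqrt{\operatorname{tr}L}$.
2. Repeat $p$ times (each repetition is a *phase*):
   - (a) Set $V=D^{-1/2}$.
   - (b) Repeat $p$ times (each repetition is a *step*):
     - Divide $V$ by $\sqrt{q(V)}$.
     - Append the columns of $V$ to $U$, and update $D$.
     - Replace $V$ by $D^{-1}LV$.
3. Return $H=D^{-1}LU$.

No division by zero occurs. Initially $D_{ii}\ge L_{ii}/\sqrt{\operatorname{tr}L}>0$, and the entries of $D$ never decrease. Also, $q(V)>0$ exactly when $LV\ne0$. This holds for $V=D^{-1/2}$, and it passes from $V$ to $D^{-1}LV$ because $V\bullet LD^{-1}LV=LV\bullet D^{-1}LV>0$.

Number the steps $1,\dots,r$, where $r=p^2$. Let $D_t$ be the matrix $D$ after $t$ steps, and let $s_t=\operatorname{tr}D_t$. Let $R_t$ and $\lambda_t$ be associated with $D_t$ as in Lemma 2. Since $D$ never decreases,
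$$R_0\succeq R_1\succeq\dots\succeq R_r\succeq0\qquad\text{and}\qquad\lambda_0\ge\lambda_1\ge\dots\ge\lambda_r>0.$$
Let $g_t$ be the value of $q(V)$ at the end of step $t$. In Subsection 4.4 we prove that a phase consisting of steps $a+1,\dots,b$, where $b=a+p$, satisfies
$$g_{a+1}\cdots g_b\ \ge\ \frac{\lambda_b^{2p+1}}{n\lambda_a}.\tag{2}$$

**Theorem 3** For $p\ge3$, RUNNINGPOWER$(L,p)$ takes $O(p^2nm)$ time and returns a matrix $H$ with unit rows such that
$$q(H)\ge(np)^{-4/p}\,\mathrm{OPT}.$$
Hence, for nonnegative edge costs, a factor of an $\epsilon$-optimal solution to VECTOR MAX CUT can be found deterministically in $O(\epsilon^{-2}nm\log^2(n/\epsilon))$ time.

**Proof** Consider step $t$ of the phase $a+1,\dots,b$. Let $V$ be the iterate at the end of the step, with rows $v_i$. The step appended the block $D_tV$ to $LU$. So if it raised $D_{ii}$ from $c$ to $d$, then
$$d\,|v_i|^2=\frac{d^2-c^2}{d}\le2(d-c).$$
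Summing over $i$ and using $L\preceq\lambda_tD_t$, we get $g_t\le\lambda_t\,D_t\bullet VV^T\le2\lambda_a(s_t-s_{t-1})$. Lemma 2 also gives $\mathrm{OPT}\le\lambda_{t-1}s_{t-1}\le\lambda_as_{t-1}$. Multiplying these two inequalities, and using $2s_{t-1}\le s_t+s_{t-1}$, we obtain
$$\mathrm{OPT}\cdot g_t\le\lambda_a^2\,(s_t^2-s_{t-1}^2).$$
By (2), the product over the phase therefore satisfies
$$\prod_{t=a+1}^{b}(s_t^2-s_{t-1}^2)\ \ge\ \frac{\mathrm{OPT}^p}{n}\Bigl(\frac{\lambda_b}{\lambda_a}\Bigr)^{2p+1}.$$
When we multiply over all $p$ phases, the ratios telescope to $\lambda_r/\lambda_0\le1$. Since $(2p+1)/r\le3/p$, the arithmetic–geometric mean inequality yields
$$\frac{s_r^2}{r}\ \ge\ \Bigl(\prod_{t=1}^{r}(s_t^2-s_{t-1}^2)\Bigr)^{1/r}\ \ge\ \mathrm{OPT}\cdot n^{-1/p}\Bigl(\frac{\lambda_r}{\lambda_0}\Bigr)^{3/p}.\tag{3}$$

Crude bounds on $\lambda_r$ and $\lambda_0$ now suffice. The final $U$ consists of $r+1$ blocks, each with $q=1$. So Lemma 1 gives $s_r^2\le(r+1)\,q(H)\le(r+1)\,\mathrm{OPT}$. By Lemma 2,
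$$\lambda_r\ge\frac{\mathrm{OPT}}{s_r}\ge\sqrt{\frac{\mathrm{OPT}}{r+1}},\qquad\lambda_0\le\operatorname{tr}R_0=\sum_i\frac{L_{ii}}{(D_0)_{ii}}\le n\sqrt{\operatorname{tr}L}\le n\sqrt{\mathrm{OPT}}.$$
Substituting in (3), and using $q(H)\ge s_r^2/(r+1)$, we find
$$\frac{q(H)}{\mathrm{OPT}}\ \ge\ \frac{r}{r+1}\bigl(n^4(r+1)^{3/2}\bigr)^{-1/p}=\bigl(n^4p^3(1+p^{-2})^{p+3/2}\bigr)^{-1/p}\ \ge\ (np)^{-4/p}.$$
The last inequality holds because $(1+p^{-2})^{p+3/2}\le e^{1/2}\le p$ for $p\ge3$.

To implement the algorithm, store $LU$ and its squared row lengths. A step computes the product $LV$ in $O(nm)$ time and does $O(n^2)=O(nm)$ further work, including the evaluation of $q(V)=V\bullet LV$. The output has $(r+1)n=O(p^2m)$ columns, so restoring deleted nodes also fits within the time bound.

Finally, let $p\ge3$ be the least integer with $8\ln(np)\le\epsilon p$. Then $p=O(\epsilon^{-1}\log(n/\epsilon))$ and $(np)^{4/p}\le e^{\epsilon/2}\le1+\epsilon$. $\square$

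### 4.4 The power method

Inequality (2) comes from the following fact about the power method with a decreasing sequence of matrices.

**Lemma 4** Let $A_0\succeq A_1\succeq\dots\succeq A_p\succeq0$, and suppose the largest eigenvalue $\lambda$ of $A_p$ is positive. Let $M=A_p\cdots A_1$. Then $\operatorname{tr}(MA_0M^T)\ge\lambda^{2p+1}$.

**Proof** Call a nonzero vector $x$ *good* for a matrix $A\succeq0$ if $x^TAx\ge\lambda|x|^2$. For such a vector, the numbers $\mu_j=x^TA^jx$ are positive. The Cauchy–Schwarz inequality gives $\mu_1^2\le\mu_0\mu_2$ and $\mu_2^2\le\mu_1\mu_3$, so
$$\lambda\le\frac{\mu_1}{\mu_0}\le\frac{\mu_2}{\mu_1}\le\frac{\mu_3}{\mu_2}.$$
It follows that $|Ax|\ge\lambda|x|$ and that $Ax$ is good for $A$. Hence $Ax$ is also good for every $A'\succeq A$.

Now let $x$ be a unit eigenvector of $A_p$ for $\lambda$, and apply $A_p,A_{p-1},\dots,A_1$ to it, in this order. By induction, the resulting vector $y=M^Tx$ is good for $A_0$ and satisfies $|y|\ge\lambda^p$. Since $MA_0M^T\succeq0$,
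$$\operatorname{tr}(MA_0M^T)\ge x^TMA_0M^Tx=y^TA_0y\ge\lambda^{2p+1}.\qquad\square$$

To deduce (2), let $M=R_b\cdots R_{a+1}$. The iterate at the end of the phase is a scalar multiple of
$$W=(D_b^{-1}L)\cdots(D_{a+1}^{-1}L)\,D_a^{-1/2}.$$
Since $L^{1/2}W=ML^{1/2}D_a^{-1/2}$, we have $q(W)=\operatorname{tr}(MR_aM^T)$. The first normalization of the phase divides $q$ by $q(D_a^{-1/2})=\operatorname{tr}R_a$. The others divide it by $g_{a+1},\dots,g_{b-1}$, and the final value is $g_b$. Therefore
$$g_{a+1}\cdots g_b=\frac{\operatorname{tr}(MR_aM^T)}{\operatorname{tr}R_a}\ \ge\ \frac{\lambda_b^{2p+1}}{n\lambda_a},$$
by Lemma 4 with $A_j=R_{a+j}$. This proves (2) and completes the proof of Theorem 3.

## 5 VECTOR COLORING

### 5.1 Definitions

Let $\gamma\in[-1,1]$ be the optimum of VECTOR COLORING for $G$. For positive edge costs $Y_{ij}$, let $w(Y)=\sum_{ij\in E}Y_{ij}$ be the total cost.

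### 5.2 Bounding the values

The first lemma, from [9], converts additive error to relative error. The second shows that a good solution to VECTOR MAX CUT is a good vector coloring on average.

**Lemma 5** If $G$ is $k$-colorable, then $\gamma\le-1/(k-1)$.

**Proof** The vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^{k-1}$ have pairwise inner products $-1/(k-1)$. Assign one vertex to each color class. $\square$

**Lemma 6** If $X$ is $\delta$-optimal for VECTOR MAX CUT with costs $Y$, then
$$\sum_{ij\in E}Y_{ij}X_{ij}\le(\gamma+2\delta)\,w(Y).$$

**Proof** An optimal vector coloring lies in $P$. Comparing $X$ with it by means of (1), and using $0\le1-\gamma\le2$, we get
$$\sum_{ij\in E}Y_{ij}(1-X_{ij})\ \ge\ \frac{1-\gamma}{1+\delta}\,w(Y)\ \ge\ (1-\gamma-2\delta)\,w(Y).\qquad\square$$

### 5.3 The algorithm

For $0<\delta\le1/2$, the algorithm REWEIGHT$(G,\delta)$ is the following.

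1. Set $N=\lceil2\delta^{-2}\ln n\rceil$, and set $Y_{ij}=1$ for every edge $ij$.
2. For $t=1,\dots,N$:
   - (a) Use Theorem 3 to find a factor $H_t$ of a $\delta$-optimal solution to VECTOR MAX CUT with costs $Y$.
   - (b) For every edge $ij$, multiply $Y_{ij}$ by $1+\delta\,(H_tH_t^T)_{ij}$.
3. Return $H=N^{-1/2}\,[\,H_1\ \cdots\ H_N\,]$.

**Theorem 7** For $0<\delta\le1/2$, REWEIGHT$(G,\delta)$ takes $O(\delta^{-4}nm\log^3(n/\delta))$ time and returns a factor of a matrix $X\in P$ with $\max_{ij\in E}X_{ij}\le\gamma+4\delta$. Hence, given $k$ such that $G$ is $k$-colorable, a factor of an $\epsilon$-optimal solution to VECTOR COLORING can be found deterministically in $O(k^4\epsilon^{-4}nm\log^3(n/\epsilon))$ time.

**Proof** The matrix $X=HH^T$ is the average of the matrices $H_tH_t^T$, so it lies in $P$. The costs stay positive. By Lemma 6, each round multiplies $w(Y)$ by at most $1+\delta(\gamma+2\delta)\le e^{\delta(\gamma+2\delta)}$.

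For $|z|\le1/2$ we have $1+z\ge e^{z-z^2}$. So at the end, every edge $ij$ satisfies
$$e^{N\delta(X_{ij}-\delta)}\ \le\ Y_{ij}\ \le\ w(Y)\ \le\ m\,e^{N\delta(\gamma+2\delta)}.$$
Since $\ln m\le2\ln n\le N\delta^2$, taking logarithms gives $X_{ij}\le\gamma+4\delta$.

Step 2(a) takes $O(\delta^{-2}nm\log^2(n/\delta))$ time. So does step 2(b), which computes $m$ inner products of rows with $O(\delta^{-2}n\log^2(n/\delta))$ entries. Multiplying by $N$ gives the time bound.

Finally, suppose $G$ is $k$-colorable, where we may assume $k\le n$, and take $\delta=\epsilon/(8k)$. By Lemma 5, $\gamma<0$ and $4\delta\le\epsilon|\gamma|/2$. The value of $X$ then lies between $\gamma$ and $(1-\epsilon/2)\gamma\le\gamma/(1+\epsilon)$, so $X$ is $\epsilon$-optimal. $\square$
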